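# Testability of Reverse Causality With Omitted Controls: Size, Power and the Cost of Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether reverse causality can be tested without instruments when the regression function is unrestricted and arbitrary controls are omitted. The null hypothesis only requires that the outcome contain an independent additive shock. For size control, the dispersion of this shock is bounded below by some $\delta>0$. Our main result concerns bounded data and reverse effects whose slope is bounded and bounded away from zero. It gives minimax bounds on the type II error, averaged over the strength of the reverse effect and maximized over all forms of endogeneity, for tests that are valid at sample size $n$. With unrestricted heteroskedasticity in the controls, this error is of exact order $\min\{1,1/(\delta\log n)\}$. With homoskedastic errors it decays polynomially, with an exponent of order $\delta$ up to a factor $\log(1/\delta)$. For compact classes of variance functions, we characterize the distributions with atomless regressors against which a valid test can have power. Under a sharp light-tail condition and mild regularity, these include nonlinear monotone or hump-shaped reverse models at all but countably many effect sizes.

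## 1 Introduction

Reverse causality and omitted variables are two leading sources of endogeneity, and a researcher who fears one can rarely exclude the other. Breunig and Burauel (2021), building on Hoyer et al. (2009), propose to detect reverse causality by testing whether a regression error is independent of the regressor given observed controls. They leave two problems open. First, no valid critical values are available for their test, because the errors are estimated. Second, an omitted control also makes the error dependent on the regressor, so a rejection need not indicate reverse causality.

This paper shows that the two problems coincide when the regression function is unrestricted, and it addresses both. With atomless regressors, any test that has correct level in the model without omitted controls also has correct level when arbitrary controls are omitted. What remains testable is that the outcome receives an additive shock that never reaches the regressor. We obtain three results.

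First, reverse causality typically destroys this property. Suppose the cause has lighter tails than every Poisson variable, and its effect is nonlinear, monotone or hump-shaped, and mildly regular. Then, for every joint distribution of the cause and the structural error, at most countably many effect sizes are compatible with the null. If the reverse model is unconfounded, no nonzero effect size is. The tail threshold cannot be relaxed.

Second, we determine what valid tests can detect, given a lower bound $\delta$ on the dispersion of the shock. For a compact class of variance functions, a kernel test has level $\alpha$ in every sample and is consistent against every distribution outside the null. For unrestricted variance functions of a continuous control, some reverse models violate the null and yet cannot be detected by any valid test.

Third, as our main result, we bound the best attainable power uniformly over all forms of endogeneity. This result assumes bounded data and a reverse effect with slope bounded and bounded away from zero. The minimax type II error, averaged over effect sizes, tends to zero if and only if $\delta\log n\to\infty$. Its decay in $n$ is polynomial under homoskedasticity and exactly logarithmic under unrestricted heteroskedasticity. Heteroskedasticity in the controls is thus harmless for identification but costly for testing.

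**Related literature.** Identification of causal direction from additive noise is studied by Hoyer et al. (2009) and Zhang and Hyvärinen (2009) in models without confounders. Work that allows a causal link and a confounder between the same two variables usually restricts the confounder. It enters linearly in Hoyer et al. (2008), Lewbel et al. (2024) and Chen et al. (2025). Janzing et al. (2009) and Schennach and Hu (2013) treat one scalar latent variable with nonlinear effects. Tramontano et al. (2024) allow general confounding in linear systems, but their criterion does not identify the effect within an isolated confounded pair. Here the omitted variables have any dimension and enter in any way.

Wornbard et al. (2026) calibrate residual-based kernel tests asymptotically. They require first-stage errors of order $o_p(n^{-1/4})$, and their null excludes omitted variables. Our impossibility statements are in the spirit of Canay et al. (2013), and their proofs adapt the randomization device of Shah and Peters (2020) and Neykov et al. (2021). Measuring the set of nearly undetectable coefficients follows Uhler et al. (2013), who do so in linear Gaussian models.

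Two further ideas are borrowed. The link between zeros of Laplace transforms and failures of completeness appears in Mattner (1993) and D'Haultfœuille (2011). Bounding a variance by integrating over a tilting parameter is standard in statistical physics (e.g. Ghirlanda and Guerra, 1998).

Section 2 establishes testability and treats critical values. Section 3 contains the minimax bounds, and Section 4 concludes. All proofs are in Appendices A to C.

## 2 Testing Reverse Causality

### 2.1 Model and Assumptions

We observe independent copies of scalars $Y$ and $X$ and controls $W\in\mathbb R^d$. The hypothesis of no reverse causality, called the *model*, is

$$
Y=h(X,W,A)+\sigma(W)\,\varepsilon,\qquad \varepsilon\perp\!\!\!\perp (X,W,A). \tag{1}
$$

Here $h$ and $\sigma>0$ are measurable, $\varepsilon$ is not constant, and $A$ collects the omitted controls. The dimension of $A$ and its dependence on $(X,W)$ are unrestricted. The model covers heterogeneous effects of $X$, pure confounding, and a grouped version of the true regressor. Without $A$, it is the model of Breunig and Burauel (2021), apart from their differentiability conditions.

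The *reverse model* is

$$
X=\theta\,g(Y,W)+B, \tag{2}
$$

where $\theta\in\mathbb R$ is the strength of the reverse effect. The structural error $B$ may depend on $(Y,W)$ in any way, through confounding or feedback. We fix $g$ and the distribution of $(Y,W,B)$, both unknown to the researcher, and write $P_\theta$ for the distribution of $(Y,X,W)$. In a simultaneous system, this means that $\theta$ varies while the reduced form of $Y$ stays fixed.

The following assumptions are imposed on the conditional distribution given $W=w$, for almost every $w$. We write $E_w$ for the conditional expectation and $G=g(Y,w)$.

**Assumption 1 (Tails).** $\log^+\log E_w[e^{r|Y|}]=o(r)$ as $r\to\infty$, and $E_w[e^{c|G|}]<\infty$ for some $c=c(w)>0$.

**Assumption 2 (Relevance).** For every $\eta>0$ there is a Borel set $S$ such that $\{G\in S\}$ has positive probability and, on this event, $Y$ lies almost surely in an interval of length $\eta$.

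**Assumption 3 (Nonlinearity).** $G$ is not almost surely an affine function of $Y$. If it is almost surely a quadratic polynomial in $Y$, then the characteristic function of $B$ has unbounded support.

The condition on $Y$ in Assumption 1 admits bounded and normal variables, and all tails of order $\exp(-|y|^{a})$ with $a>1$. It excludes exponential tails. The tails of $B$ are free. Assumption 2 holds if $g(\cdot,w)$ is strictly monotone. It also holds if $g(\cdot,w)$ is continuous and strictly hump-shaped or U-shaped, with turning point in the conditional support of $Y$.

### 2.2 Testability

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) $P_\theta$ satisfies model (1) for at most countably many $\theta$.*

*(ii) If $B\perp\!\!\!\perp Y\mid W$, then $P_\theta$ violates model (1) for every $\theta\ne0$.*

Some exceptions in (i) are unavoidable, since any data satisfy (2) at a given $\theta_0$ with $B=X-\theta_0g(Y,W)$. Part (ii) says that an unconfounded reverse model cannot be imitated by model (1), whatever controls are omitted.

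The proof is in Appendix A. A light-tailed error is either normal or has a complex $\zeta$ with $E[e^{\zeta\varepsilon}]=0$. In the second case, model (1) implies

$$
E\big[e^{\zeta Y/\sigma(W)}\,\big|\,X,W\big]=0,
$$

a restriction that involves neither $h$ nor $A$. The distribution of $Y$ given $W$ leaves countably many candidates for the exponent, and each works for only finitely many $\theta$. Nonlinearity is needed only for the normal case, so Assumption 3 can be dropped if $Y$ is bounded on one side.

**Remark 1 (The tail threshold is sharp).** The term $o(r)$ in Assumption 1 cannot be replaced by $(\kappa+o(1))r$ for any $\kappa>0$. Let $Y=\kappa(N+Z)$ and $X=\theta e^{-Y}+B$. Here $N$ is Poisson with mean 2, $Z$ is uniform on $[0,1]$, $B$ is standard Cauchy, and the three are independent. Appendix A shows that model (1) holds for all $|\theta|\le1/2$.

### 2.3 Causal Discovery

The next statement is immediate from Theorem 1.

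**Corollary 1.** *Let $Y=C+\sigma(W)\varepsilon$ and let (2) hold with $B=\widetilde C+\widetilde\sigma(W)\widetilde\varepsilon$. Suppose that $\varepsilon$, $\widetilde\varepsilon$ and $(C,\widetilde C,W)$ are independent, both errors are nonconstant, $\sigma,\widetilde\sigma>0$, and Assumptions 1–3 hold. Then model (1) with $X$ and $Y$ interchanged holds for every $\theta$. Model (1) itself holds for $\theta=0$ and at most countably many other values.*

Outside a countable set, a causal link is therefore compatible with one direction only, while pure confounding is compatible with both.

### 2.4 On Critical Values

Adding tiny noise to $Y$ makes any distribution satisfy (1), so size control calls for a lower bound on the shock. For an independent copy $\varepsilon'$, let

$$
\Delta(\varepsilon)=\tfrac12E\min\{(\varepsilon-\varepsilon')^2,1\}.
$$

This equals $\operatorname{Var}(\varepsilon)$ if $\varepsilon$ ranges over an interval of length one.

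Let $\Sigma$ be a class of measurable functions $\sigma\ge1$, and let $\Sigma_{\rm all}$ be the class of all such functions. Denote by $\mathcal N(\Sigma,\delta)$ the distributions that satisfy (1) with $\sigma\in\Sigma$ and $\Delta(\varepsilon)\ge\delta$. Denote by $\mathcal N_0(\Sigma,\delta)$ those that do so without $A$. The bound $\delta$ says that even the omitted controls leave some variation unexplained, much like the maximal $R^2$ in Oster (2019).

For a continuous positive definite kernel with $k(v,v)\le1$, let $\mu_P=\int k(\cdot,v)\,dP(v)$ be the mean embedding of $P$ in the associated reproducing kernel Hilbert space (RKHS).

> **Algorithm 1 (Kernel distance test at level $\alpha$).**
>
> **Step 1:** Form the empirical distribution $\mathbb P_n$ of the data.
>
> **Step 2:** Compute $T_n=\inf\|\mu_{\mathbb P_n}-\mu_Q\|$ over all $Q$ in the null.
>
> **Step 3:** Reject if $T_n>(1+\sqrt{2\log(1/\alpha)})/\sqrt n$.

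**Theorem 2.** *Let $0<\delta\le1/4$.*

*(i) A test of level $\alpha$ on $\mathcal N_0(\Sigma,\delta)$ rejects with probability at most $\alpha$ under every $P\in\mathcal N(\Sigma,\delta)$ for which $(X,W)$ is atomless.*

*(ii) Let $\Sigma$ consist of continuous functions and be compact under locally uniform convergence. With the Gaussian kernel, Algorithm 1 has level $\alpha$ on $\mathcal N(\Sigma,\delta)$ for every $n$. Its power tends to one under every $P\notin\mathcal N(\Sigma,\delta)$.*

*(iii) A test of level $\alpha$ on $\mathcal N_0(\Sigma_{\rm all},\delta)$ rejects with probability at most $\alpha$ under every $P$ for which $W$ is atomless and $Y$ has a conditional density $f_{Y|X,W}\le1/(4\sqrt\delta)$.*

For compact $\Sigma$ and atomless regressors, parts (i) and (ii) give a dichotomy. Either Algorithm 1 is consistent against $P$, or no valid test has power above $\alpha$ against $P$ at any sample size. Under the assumptions of Theorem 1, all but countably many $P_\theta$ fall in the first case, for every $\delta>0$.

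Part (iii) shows that some restriction on $\Sigma$ is needed. Let $X=\theta\tanh(Y)+B$, with independent standard normal $Y$, standard logistic $B$ and uniform $W$. Theorem 1 rules out model (1) for all $\theta\neq0$. Yet $f_{Y|X,W}\le e^{2|\theta|}$, so no test that is valid for $\Sigma_{\rm all}$ has power above $\alpha$ once $\delta\le e^{-4|\theta|}/16$.

## 3 Finite Sample Power

Theorem 1 does not prevent an unfavorable confounder from keeping most $P_\theta$ extremely close to the null. We now give bounds that hold for all confounders at once.

In this section the sample space of $(Y,X,W)$ is $[0,1]\times[0,3]\times\mathbb R^d$ with $d\geq1$, and the null is restricted to it. A *design* consists of:

- an arbitrary distribution of $(Y,W,B)$ with $Y,B\in[0,1]$;
- a function $g$ of $y$ alone, with $g(0)=0$ and all difference quotients in $[1,2]$.

Assumptions 1–3 are not imposed. Since single values of $\theta$ can be undetectable, we average over $\theta$ and define the minimax type II error

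$$
r_n(\Sigma,\delta)=\inf_{\varphi}\ \sup_{\text{designs}}\ \int_0^1\big(1-E_{P_\theta}[\varphi]\big)\,d\theta .
$$

The infimum is over all tests $\varphi$ based on $n$ observations with level $\alpha$ on $\mathcal N(\Sigma,\delta)$. The test knows neither $\theta$ nor the design.

> **Algorithm 2 (Weighted variance test at level $\alpha$).**
>
> **Step 1:** Set $t=(\log n)/24$ and $n'=\lfloor n/2\rfloor$.
>
> **Step 2:** For $i\le n'$, compute $Z_i=e^{t(X_{2i-1}+X_{2i}-6)}\{\tfrac12(Y_{2i-1}-Y_{2i})^2-\delta\}$.
>
> **Step 3:** Reject if the average of the $Z_i$ is below $-\sqrt{\log(1/\alpha)/(8n')}$.

We can now state the main theorem.

**Theorem 3.** *Let $0<\alpha\le1/2$, $0<\delta\le1/576$ and $n\ge8$. There are constants $c,C>0$ depending only on $\alpha$, and $C_\delta$ depending only on $\alpha$ and $\delta$, such that the following hold.*

*(i) Under unrestricted heteroskedasticity,*

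$$
c\min\Big\{1,\frac1{\delta\log n}\Big\}\le r_n(\Sigma_{\rm all},\delta)\le C\min\Big\{1,\frac1{\delta\log n}\Big\}.
$$

*Algorithm 2 attains the upper bound.*

*(ii) Under homoskedasticity,*

$$
\tfrac1{64}\,n^{-32\delta}\le r_n(\{1\},\delta)\le C_\delta\, n^{-c\delta/\log(1/\delta)}.
$$

*Algorithm 1 attains the upper bound with the kernel $\exp(yy'+xx'-10)$.*

*Both lower bounds persist if tests need only have level $\alpha$ on $\mathcal N_0$ and designs must satisfy $B\perp\!\!\!\perp(Y,W)$.*

The proof is in Appendix C. By the last statement, neither omitted controls nor endogeneity of the reverse model worsens these bounds. The lower bounds use a linear $g$, but they are unchanged if linear $g$ are excluded. Indeed, $B$ is independent of $Y$ and has a density in both constructions, so $P_\theta$ depends continuously on $g$ in total variation.

The two upper bounds rest on different ideas. In (i), weighting toward large $X$ makes the mean of $g(Y)$ increase in $\theta$ at speed $t$ times its weighted variance. That mean is bounded, so the variance must fall below $\delta$ for most $\theta$. In (ii), a shock of variance $\delta$ forces two transforms of the data to share many complex zeros. Their resultant is a polynomial in $\theta$ whose leading coefficient does not involve $B$, so no confounder can make it small for many $\theta$.

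Since $r_n$ increases with $\Sigma$, the following is immediate.

**Corollary 2.** *In the setting of Theorem 3, let $\Sigma$ contain the constant function 1. Then $r_n(\Sigma,\delta_n)\to0$ if and only if $\delta_n\log n\to\infty$.*

A researcher unwilling to choose $\delta$ can run Algorithm 2 with $\delta_n=(\log n)^{-1/2}$. Under every distribution on this sample space that satisfies (1) with $\sigma$ bounded away from zero, the rejection probability is eventually at most $\alpha$. The average power tends to one uniformly over designs.

## 4 Conclusion

Under the tail and shape conditions above, reverse causality can be tested without instruments and without observing all controls. Given a lower bound on the outcome shock, the tests are valid in finite samples and estimate no regression function.

The results also have limits. Worst-case sample sizes are exponential in $1/\delta$, and unrestricted heteroskedasticity turns a polynomial rate into a logarithmic one. The exponents in Theorem 3(ii) differ by a factor of order $\log(1/\delta)$, which we have not removed. The critical values are conservative, and we make no claim about the computational cost of Algorithm 1.

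## A Testability Proof

Throughout the appendices, $H=h(X,W,A)$ and $M_V(z)=E[e^{zV}]$. We use the following theorem of Ostrovskii (1962); see also Eremenko and Fryntov (2021). *If $M_V$ is entire, has no zeros, and satisfies $\log^+\log\max_{|z|=r}|M_V(z)|=o(r)$, then $V$ is normal or constant.*

**Proof of Theorem 1.** We first split the problem into non-normal and normal errors, then treat each case for fixed $w$, and finally combine the values of $w$.

**Step 1.** Suppose $P_\theta$ satisfies (1). Given $W=w$, choose $a$ such that $|H|\le a$ has probability at least $1/2$. Independence gives

$$
E_w[e^{r|Y|}]\ge\tfrac12e^{-ra}E[e^{r\sigma(w)|\varepsilon|}].
$$

Hence $M_\varepsilon$ is entire and meets the growth condition, and $H$ has all exponential moments given $W=w$. So either $\varepsilon$ is normal, or $M_\varepsilon(\zeta)=0$ for some $\zeta\in\mathbb C$. In the second case, for almost every $w$ and $z=\zeta/\sigma(w)$,

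$$
E_w\big[e^{zY+it(\theta G+B)}\big]=M_\varepsilon(\zeta)\,E_w\big[e^{zH+itX}\big]=0\quad\text{for all }t\in\mathbb R. \tag{3}
$$

**Step 2.** Fix $w$ and $z$. We show that the left side of (3) vanishes identically in $t$ for only finitely many $\theta$.

Let $\Phi(s,t)=E_w[e^{zY+isG+itB}]$. By Assumption 1 and the Cauchy–Schwarz inequality, $\Phi$ is continuous, and it is holomorphic in $s$ on a strip around $\mathbb R$.

Take $S$ from Assumption 2 with $\eta|\operatorname{Im}z|<1$, and take $y_0$ in the corresponding interval. Then $e^{z(Y-y_0)}$ has positive real part on $\{G\in S\}$, so $E_w[e^{zY}1_S(G)]\neq0$. By uniqueness of Fourier transforms, $\Phi(\cdot,0)\not\equiv0$.

Suppose that $\Phi(\theta_jt,t)=0$ for all $t$ and infinitely many distinct $\theta_j$. If these have a finite limit point, then $\Phi(\cdot,t)\equiv0$ for every $t\ne0$, and letting $t\to0$ gives a contradiction. If $|\theta_j|\to\infty$, then $\Phi(s,0)=\lim_j\Phi(s,s/\theta_j)=0$ for all $s$, again a contradiction.

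If $B\perp\!\!\!\perp Y\mid W$, then $\Phi(\theta t,t)=\Phi(\theta t,0)E_w[e^{itB}]$. For $\theta\neq0$, (3) would force $\Phi(\cdot,0)$ to vanish near zero and hence everywhere. So (3) is then impossible for $\theta\ne0$.

**Step 3.** We show that model (1) holds with a normal error for at most one $\theta$. Suppose it does for $\theta_1\ne\theta_2$, and fix a $w$ at which both representations and the assumptions hold. Put $X_j=\theta_jG+B$. After moving a normal summand into $H_j$ if necessary, both shocks are $N(0,v)$, with density $\phi_v$. Define

$$
F_j(t,y)=E_w\big[e^{itX_j}\phi_v(y-H_j)\big],\qquad y\in\mathbb C.
$$

This function is continuous in $t$ and entire in $y$, and

$$
|F_j(t,y)|\le(2\pi v)^{-1/2}e^{(\operatorname{Im}y)^2/(2v)}. \tag{4}
$$

For bounded measurable $\psi$ we have $E_w[e^{itX_j}\psi(Y)]=\int_{\mathbb R}\psi(y)F_j(t,y)\,dy$. With $\ell=(\theta_2-\theta_1)g(\cdot,w)$, it follows that for each $t$,

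$$
F_2(t,y)=e^{it\ell(y)}F_1(t,y)\quad\text{for almost every real }y. \tag{5}
$$

Since $F_j(0,0)>0$, we can fix $t>0$ with $F_j(s,0)\ne0$ for $0\le s\le t$. The meromorphic functions $R_s=F_2(s,\cdot)/F_1(s,\cdot)$ satisfy $R_t=(R_{t/m})^m$ for every integer $m\geq1$, by (5). The order of any zero or pole of $R_t$ is thus divisible by every $m$, so there are none.

By (4) and Hadamard's factorization, $R_t=e^{ip}$ for a polynomial $p$ of degree at most two. Then $R_{t/m}$ is a constant multiple of $e^{ip/m}$. For $y,y'$ outside a null set and all $m$,

$$
e^{it(\ell(y)-\ell(y'))/m}=e^{i(p(y)-p(y'))/m}.
$$

Letting $m\to\infty$ shows that $\ell$ agrees almost everywhere with a polynomial of degree at most two. Since $Y$ has a density, Assumption 3 gives $\ell(y)=a(y-y_0)^2+b$ with real constants and $a\ne0$.

Now take any $t$ with $2v|ta|>1$. Consider the entire function $J=F_1(t,\cdot)e^{it\ell/2}=F_2(t,\cdot)e^{-it\ell/2}$, where $\ell$ denotes this polynomial. Applying (4) to both expressions gives

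$$
|J(y_0+\xi+i\eta)|\le(2\pi v)^{-1/2}\exp\{\eta^2/(2v)-|ta\xi\eta|\}.
$$

So $J$ is bounded where $|\eta|\le2v|ta||\xi|$. The two remaining sectors have opening less than $\pi/2$, and $J$ has order at most two. By the Phragmén–Lindelöf and Liouville theorems, $J$ is constant. It tends to zero along $\xi=\eta$, so $F_1(t,\cdot)\equiv0$. (This is the argument behind Hardy's uncertainty principle.) Choosing $\psi=e^{-it\theta_1g(\cdot,w)}$ gives $E_w[e^{itB}]=0$ for all large $|t|$, contrary to Assumption 3.

If $B\perp\!\!\!\perp Y\mid W$ and some $\theta\ne0$ admits a normal error, then $Y$ has an independent normal summand given $W=w$. So $\theta=0$ also admits a normal error at this $w$, and the same contradiction arises. Together with Step 2, this proves (ii).

**Step 4.** For each $\theta$ that admits a non-normal error, choose a representation, with scale function $\sigma_\theta$ and zero $\zeta_\theta$. Let $\Theta_m$ be the set of such $\theta$ for which $\{|\zeta_\theta|/\sigma_\theta(W)\le m\}$ has probability at least $1/2$. Every such $\theta$ lies in some $\Theta_m$, so it suffices to show that each $\Theta_m$ is finite.

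Otherwise take distinct $\theta_1,\theta_2,\ldots\in\Theta_m$. By Fatou's lemma, infinitely many of the corresponding events occur with probability at least $1/2$. Pick such a $w$ outside the countably many null sets involved. By (3) at $t=0$, each $\zeta_{\theta_j}/\sigma_{\theta_j}(w)$ is a zero of $z\mapsto E_w[e^{zY}]$. This function has finitely many zeros in $|z|\le m$. One $z$ therefore satisfies (3) for infinitely many $\theta_j$, contrary to Step 2. ∎

**Proof of Remark 1.** The Cauchy density is $f(x)=\pi^{-1}\operatorname{Im}(x-i)^{-1}$. Hence $c_j(x)=f^{(j)}(x)/j!$ satisfies $|c_j(x)|\le\pi^{-1}|x-i|^{-j-1}\le f(x)$ for $j\geq1$. For integers $m\ge0$ and $z\in[0,1]$, set

$$
q(x,m,z)=\sum_{j\ge0}c_j(x)(-\theta)^je^{-j\kappa z}\,\frac{e^{-1}(2e^{-j\kappa}-1)^m}{m!}.
$$

The $j$th term is at most $|\theta|^j$ times the zeroth in modulus, so $q\ge0$ for $|\theta|\le1/2$. Convolving in $m$ with the Poisson(1) distribution replaces the last fraction by $e^{-2}(2e^{-j\kappa})^m/m!$. The sum then equals $f(x-\theta e^{-\kappa(m+z)})\,e^{-2}2^m/m!$, which is the joint density of $(X,N,Z)$. So $q$ is a probability density, and (1) holds with $\varepsilon$ equal to $\kappa$ times a Poisson(1) variable. ∎

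## B Size Control Proof

**Proof of Theorem 2.**

**Step 1 (part (i)).** Using conditional quantiles, we may write $H=q(X,W,A)$, with $A$ uniform on $(0,1)$ and independent of $(X,W)$. Partition the range of $(X,W)$ into $m$ cells of probability $1/m$, and let $j(x,w)$ be the cell index. For $a\in(0,1)^m$, let $Q_a\in\mathcal N_0(\Sigma,\delta)$ be generated by

$$
Y=q(X,W,a_{j(X,W)})+\sigma(W)\varepsilon .
$$

Draw $a$ uniformly and then sample from $Q_a$. Whenever the $n$ regressor values lie in distinct cells, the coordinates of $a$ that they use are independent uniforms. Hence $\int Q_a^n\,da$ is within total variation distance $n^2/m$ of $P^n$. The rejection probability under $P$ is therefore at most $\alpha+n^2/m$. Let $m\to\infty$.

**Step 2 (part (iii)).** Let $q(\cdot)$ be the conditional quantile function of $Y$ given $(X,W)$. Take independent $A$ uniform on $(0,1/2)$ and $\varepsilon=\pm\sqrt\delta$ with equal probabilities, so that $\Delta(\varepsilon)=\delta$. Put

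$$
H=\frac{q(A+\frac12)+q(A)}2,\qquad S=\frac{q(A+\frac12)-q(A)}{2\sqrt\delta}.
$$

Then $(H+S\varepsilon,X,W)$ has distribution $P$, and the density bound gives $S\ge1$. Write $X$ as a function of $W$ and a further independent uniform $A'$.

Partition the range of $W$ into $m$ equally likely cells, and replace $(A,A')$ by a constant in each cell. This turns $X$, $H$ and $S$ into functions of $W$, so the resulting $Q_a$ lies in $\mathcal N_0(\Sigma_{\rm all},\delta)$. Conclude as in Step 1.

In both steps the $Q_a$ average to $P$. Almost all of them therefore respect any support restriction that $P$ does, and parts (i) and (iii) apply on the sample space of Section 3.

**Step 3 (part (ii)).** We have $E\|\mu_{\mathbb P_n}-\mu_P\|\le n^{-1/2}$, and one observation changes this norm by at most $2/n$. As in Gretton et al. (2012), McDiarmid's inequality gives

$$
\Pr\big(\|\mu_{\mathbb P_n}-\mu_P\|>n^{-1/2}+u\big)\le e^{-nu^2/2}. \tag{6}
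$$

This proves the level for any admissible kernel. It also proves consistency whenever $\inf_Q\|\mu_P-\mu_Q\|>0$. The Gaussian kernel distance metrizes weak convergence of probability measures (Simon-Gabriel et al., 2023). It remains to show that $\mathcal N(\Sigma,\delta)$ is weakly closed.

Let $Y_j=H_j+\sigma_j(W_j)\varepsilon_j$ generate null distributions that converge to $P$. Center $\varepsilon_j$ at a median, absorbing the shift in $H_j$. Given $\eta<1/2$, choose $K$ with $\Pr(|Y_j|\le K)\ge1-\eta$ for all $j$. Conditioning on $(H_j,W_j)$ and using $\sigma_j\ge1$, we find an interval of length $2K$ that contains $\varepsilon_j$ with probability at least $1-\eta$. This interval contains zero, so $(\varepsilon_j)$ is tight.

Along a subsequence, $\sigma_j\to\sigma\in\Sigma$ locally uniformly, and then $(H_j)$ is tight too. Any weak limit point $(X,W,H,\varepsilon)$ has $\varepsilon\perp\!\!\!\perp(X,W,H)$ and $\Delta(\varepsilon)\ge\delta$. Moreover, $(H+\sigma(W)\varepsilon,X,W)$ has distribution $P$. ∎

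## C Minimax Proof

On the sample space of Section 3, every null error ranges over an interval of length at most one. Hence $\operatorname{Var}(\varepsilon)=\Delta(\varepsilon)\ge\delta$.

**Proof of Theorem 3(i).**

**Step 1 (upper bound).** Under the null, $\operatorname{Var}(Y\mid X)\ge\delta$, so $E[Z_i]\ge0$. Each $Z_i$ lies in $[-\delta,\frac12-\delta]$, and Hoeffding's inequality gives level $\alpha$.

Fix a design. Let $\widetilde E_\theta$ and $\widetilde{\operatorname{Var}}_\theta$ refer to its distribution reweighted proportionally to $e^{t(\theta g(Y)+B)}$. Then

$$
\frac{d}{d\theta}\widetilde E_\theta[g(Y)]=t\,\widetilde{\operatorname{Var}}_\theta(g(Y))\ge t\,\widetilde{\operatorname{Var}}_\theta(Y).
$$

Since $0\le g\le2$, the set of $\theta$ with $\widetilde{\operatorname{Var}}_\theta(Y)>\delta/2$ has measure at most $4/(t\delta)=96/(\delta\log n)$. For all other $\theta\in[0,1]$,

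$$
E[Z_i]=\big(E[e^{t(X-3)}]\big)^2\big(\widetilde{\operatorname{Var}}_\theta(Y)-\delta\big)\le-\tfrac12\delta n^{-1/4}.
$$

We may assume that $\delta\log n$ exceeds a large constant depending on $\alpha$, since the bound is otherwise trivial. Then $n$ is large, $\delta\ge1/\log n$, and the critical value is at most $\delta n^{-1/4}/4$ in modulus. Hoeffding's inequality bounds the type II error at these $\theta$ by $\exp(-n'\delta^2n^{-1/2}/2)\le1/\log n$.

**Step 2 (lower bound).** Let $g(y)=y$, $v=36\delta$ and $\tau=256\log n$. Take independent $W$, $Y'=Y-\frac12$ and $B'=B-\frac12$. Let $W$ be uniform on $[0,1]^d$. Let $Y'$ and $B'$ be $N(0,v)$ and $N(0,1/\tau)$, each conditioned to lie in $[-\frac12,\frac12]$. Put $X'=\theta Y'+B'$, and suppose

$$
0\le\theta\le\theta_*=\min\{1/4,\,1/(v\tau)\}.
$$

Given $X'=x$ with $|x|\le1/4$, the density of $Y'$ on $[-\frac12,\frac12]$ is proportional to $e^{-p(y-\mu)^2/2}$. Here $p=1/v+\tau\theta^2\le2/v$ and $|\mu|=\tau\theta|x|/p\le1/4$. Since $\sqrt v\le1/4$, the normalizing integral is at least $2\sqrt v/e$. The density is therefore at most $e/(12\sqrt\delta)\le1/(4\sqrt\delta)$.

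Moreover, $\Pr(|X'|>1/4)\le\Pr(|B'|>1/8)\le2e^{-\tau/128}=2/n^2$. On this event, replace the conditional distribution of $Y$ by the uniform one. Theorem 2(iii) applies to the modified distribution, so any valid test has power at most $\alpha+2/n\le3/4$ at $P_\theta$. Hence $r_n\ge\theta_*/4$. ∎

**Proof of Theorem 3(ii).** Step 1 proves the lower bound. For the upper bound, we count zeros, construct the resultant, show that it is small near the null, and measure the set where this can happen.

**Step 1 (lower bound).** Let $m=\lfloor1/(16\delta)\rfloor$ and $g(y)=y$. Take independent Bernoulli(1/2) variables $\xi_j$ and uniform variables $U_j$ on $[0,1]$, for $j\le2m$. Let $Y$ and $B$ be their respective averages, and let $W$ be independent and uniform. Then $X$ is the average of the $X_j=\theta\xi_j+U_j$.

Call $j$ *uninformative* if $X_j\in[\theta,1]$, which has probability $1-\theta$. Given all the $X_j$, the uninformative $\xi_j$ are still independent Bernoulli(1/2) variables.

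Condition on there being at least $m$ uninformative indices. Let $\varepsilon$ be the sum of $\xi_j/(2m)$ over the first $m$ of them. It is independent of $(X,W,Y-\varepsilon)$ and has variance $1/(16m)\ge\delta$. The conditional distribution thus lies in $\mathcal N(\{1\},\delta)$.

The conditioning event fails with probability at most $\binom{2m}{m}\theta^m\le(4\theta)^m$. For $\theta\le(4n)^{-1/m}/4$, Theorem 2(i) therefore bounds the power by $\alpha+1/4\le3/4$. Since $1/m\le32\delta$, we get $r_n\ge(4n)^{-1/m}/16\ge n^{-32\delta}/64$.

**Step 2 (counting zeros).** From now on, $O(\cdot)$ and $c_\delta>0$ denote bounds that depend only on $\delta$.

If $V\in[0,1]$, then $|M_V(z)|\le e^{|z|}$ and $M_V(0)=1$. By Jensen's formula, $M_V$ has at most $er$ zeros in $|z|\le r$, counted with multiplicity. It has none in $|z|\le1$, where its real part is positive.

Apply this to a null error, translated into $[0,1]$. Let $\zeta_j$ be the zeros of $M_\varepsilon$ and $\nu(r)$ their counting function. Hadamard's factorization gives

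$$
\delta\le(\log M_\varepsilon)''(0)=-\sum_j\zeta_j^{-2}\le\sum_{l\ge1}4^{1-l}\nu(2^l).
$$

With $L=\lceil\log_2(22/\delta)\rceil$, the terms with $l>L$ sum to at most $4e\,2^{-L}\le\delta/2$. Hence there is an $R\in\{2,4,\ldots,2^L\}$ with

$$
\nu(R)\ge N:=\lceil\delta R^2/(8L)\rceil. \tag{7}
$$

We say that such a null distribution has *scale* $R$.

**Step 3 (the resultant).** Fix a design and a scale $R$, and put $G=g(Y)$. Let $z_1,\ldots,z_m$ be the zeros of $M_Y$ in $|z|\le3R$, with multiplicity, so that $m\le9R$. Put $\Pi(z)=\prod_j(z-z_j)$.

The function $u\mapsto\exp\{-i(\operatorname{Im}z_j)g^{-1}(u)\}$, extended as a constant beyond $g(1)$, is $3R$-Lipschitz on $[0,2]$. By Jackson's theorem, it is uniformly within $1/2$ of a polynomial $p_j$ of degree at most $K=C_0R$, where $C_0$ is an absolute integer. The coefficients of $p_j$ are $O(1)$, and

$$
\operatorname{Re}E[e^{z_jY}p_j(G)]\ge e^{-3R}/2 .
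$$

Let $p=\sum_l\omega_lp_l$, with the $\omega_l$ independent and uniform on the unit circle. By Jensen's formula in $\omega_j$, the mean of $\log|E[e^{z_jY}p(G)]|$ over $\omega$ is at least $\log(e^{-3R}/2)$. We can therefore fix $\omega$ such that

$$
\prod_j\big|E[e^{z_jY}p(G)]\big|\ge c_\delta. \tag{8}
$$

Write $p(u)=\sum_{k\le K}a_ku^k$ and define

$$
\psi_\theta(x)=\sum_{k\le K}a_k\theta^{K-k}x^k,\qquad
\Psi_\theta(z)=E\big[e^{zY}\psi_\theta(\theta G+B)\big],\qquad
\rho(\theta)=\prod_{j\le m}\Psi_\theta(z_j).
$$

As a polynomial in $\theta$, $\Psi_\theta(z)$ has degree at most $K$, and its coefficient of $\theta^K$ is $E[e^{zY}p(G)]$. By (8), $\rho$ has degree $mK$ and a leading coefficient of modulus at least $c_\delta$, whatever the dependence between $B$ and $Y$.

**Step 4 (the resultant is small near the null).** Let $\theta\in[0,1]$, and suppose $\|\mu_{P_\theta}-\mu_Q\|\le\eta$ for a null distribution $Q$ of scale $R$. We show that if $\eta$ is small enough, depending only on $\delta$, then $m\ge N$ and

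$$
|\rho(\theta)|=O(\eta^N). \tag{9}
$$

By (7), there is a monic polynomial $D$ of degree $N$ that divides $M_\varepsilon$ and has all its zeros in $|z|\le R$. For $F$ holomorphic near $|z|\le2R$, the remainder of $F$ modulo $D$ is given by Hermite's formula

$$
\operatorname{rem}F(z)=\frac1{2\pi i}\oint_{|u|=2R}\frac{F(u)}{D(u)}\,\frac{D(u)-D(z)}{u-z}\,du .
$$

It is a polynomial of degree less than $N$, with coefficients $O(\max_{|u|=2R}|F(u)|)$.

Both $E_Q[e^{zY}]$ and $E_Q[e^{zY}\psi_\theta(X)]$ contain the factor $M_\varepsilon$, and hence the factor $D$. The function $x^ke^{zy}$ has squared norm $e^{10}k!\,e^{|z|^2}$ in the complexified RKHS. On $|z|\le2R$, these two expectations therefore differ from $M_Y$ and $\Psi_\theta$ by $O(\eta)$. It follows that $\operatorname{rem}(uM_Y+v\Psi_\theta)=O(\eta)$ for all holomorphic $u,v$ that are $O(1)$ on this disc.

The entire function $M_Y/\Pi$ is $O(1)$ on $|z|\le4R$, by the maximum principle. It has no zeros in $|z|\le3R$, and its modulus at zero is at least $(3R)^{-m}$. Harnack's inequality gives $\Pi/M_Y=O(1)$ on $|z|\le2R$. Consequently, for $u,v$ as before,

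$$
\operatorname{rem}(u\Pi+v\Psi_\theta)=O(\eta). \tag{10}
$$

If $m<N$, then $\operatorname{rem}\Pi=\Pi$ is monic, which contradicts (10) for small $\eta$. So $m\ge N$.

On polynomials $v$ of degree less than $m$, let $\mathcal Mv$ be the remainder of $v\Psi_\theta$ modulo $\Pi$. In the basis $\prod_{j\le i}(z-z_j)$, $0\le i<m$, this linear map is triangular with diagonal entries $\Psi_\theta(z_j)$. Hence $\det\mathcal M=\rho(\theta)$.

If $v$ has $O(1)$ coefficients, then so does $\mathcal Mv$, by Hermite's formula for $\Pi$ on $|u|=4R$. Moreover, $\mathcal Mv=u\Pi+v\Psi_\theta$ with $u$ entire and $O(1)$ on $|z|\le4R$, by the maximum principle. Now use the basis

$$
1,z,\ldots,z^{N-1},\ D,zD,\ldots,z^{m-N-1}D .
$$

The change from the monomial basis is unitriangular with $O(1)$ entries, so the matrix of $\mathcal M$ has $O(1)$ entries. The first $N$ coordinates of a polynomial in this basis are the coefficients of its remainder modulo $D$. By (10), the first $N$ rows of the matrix are $O(\eta)$. This proves (9).

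**Step 5 (conclusion).** Pólya (1928) shows that a monic complex polynomial of degree $l$ has modulus at most $a$ on a subset of $\mathbb R$ of measure at most $4a^{1/l}$. By Steps 3 and 4, for small $\eta$, the $\theta$ within distance $\eta$ of a null distribution of scale $R$ have measure $O(\eta^{N/(mK)})$. By (7),

$$
\frac N{mK}\ge\frac{\delta}{72\,C_0L}=:\gamma .
$$

Summing over the $L$ scales, the set of $\theta\in[0,1]$ with $\inf_Q\|\mu_{P_\theta}-\mu_Q\|<\eta$ has measure $O(\eta^\gamma)$, uniformly over designs.

Take $\eta=n^{-1/4}$. By (6), Algorithm 1 has level $\alpha$, and at every other $\theta$ its type II error is at most $e^{-\sqrt n/8}$ once $n$ is large. Hence $r_n(\{1\},\delta)\le C_\delta n^{-\gamma/4}$, where small $n$ are absorbed in $C_\delta$. Since $L$ is of order $\log(1/\delta)$, the proof is complete. ∎
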